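\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\X{{\mathcal{X}}}
\def\R{{\mathbb{R}}}
\def\brho{{\bar\rho}}

\begin{document}

\begin{frontmatter}

\title{On the Uniform Consistency and Optimal Regret Rates of AUC Pairwise Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
AUC (area under ROC curve) is usually optimized through a pairwise surrogate loss. Gao and Zhou showed that this is consistent when the loss is convex, differentiable and non-increasing, with negative derivative at zero. Their theorem treats one distribution at a time and gives no rate. Within this class, distribution-free regret bounds have been available only for special losses, such as exponential loss and logistic loss, whose risk can be minimized pair by pair.

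In this paper, we prove an explicit distribution-free regret bound for every loss in the class that is bounded below, so that consistency is always uniform. The bound is governed by a modulus of continuity of the derivative of the loss, and we prove that its order is optimal under a mild condition on the left tail. For the $q$-norm hinge loss with $1<q<2$, the optimal exponent is $(q-1)/q$, whereas it is $1/2$ in classification. For distributions with bounded likelihood ratio, we characterize the attainable exponents without any tail condition. Finally, we determine the exact leading constants for logistic loss, least-square hinge loss and exponential loss.
\end{abstract}

\end{frontmatter}

\section{Introduction}

AUC is the probability that a random positive instance is scored above a random negative one, and it is a standard criterion in bipartite ranking and class-imbalance learning. As it is hard to maximize directly, most algorithms minimize the expectation of $\phi(f(x)-f(x'))$ over positive instances $x$ and negative instances $x'$, where $f$ is a score function and $\phi$ is a convex loss.

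The main theorem of \citet{GZ} supports this practice. If $\phi$ is convex, differentiable and non-increasing with $\phi'(0)<0$, then, for each fixed distribution, the AUC regret vanishes whenever the surrogate regret does. A learning algorithm, however, stops at some positive surrogate regret $\delta$, and it does not know the distribution. How much AUC can then be lost in the worst case? The consistency theorem does not even say that this quantity tends to zero with $\delta$.

\subsection{Our Contribution}

We first strengthen the theorem of \citet{GZ} from consistency to an explicit regret bound that holds for all distributions and does not involve the class prior (Theorem~\ref{thm:main}). The hypotheses are the same, except that we state explicitly that $\phi$ is bounded below, without which consistency itself fails.

We then prove a lower bound for every such loss (Theorem~\ref{thm:lower}). The two bounds agree up to constants under a condition on the left tail, which holds for all the losses that \citet{GZ} prove consistent by their theorem (Theorem~\ref{thm:rate}). The worst-case AUC regret is then of order
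\[
\inf_{0<u\le1}\Big\{\frac{\delta}{u}+\sup_{t\ge -T}\big(\phi'(t+u)-\phi'(t)\big)\Big\}
\]
for a large constant $T$. Thus the rate depends on the smoothness of $\phi$ far from the origin. It is never faster than $\sqrt\delta$, and it can be arbitrarily slow. For bounded likelihood ratios no tail condition is needed: the rate $\delta^{\alpha/(1+\alpha)}$ holds exactly when $\phi'$ is locally $\alpha$-H\"older (Theorem~\ref{thm:bounded}).

Finally, we find exact leading constants. The worst-case regret is asymptotic to $\sqrt{4\delta/3}$ for logistic loss and exponential loss, and to $\sqrt{2\delta/3}$ for least-square hinge loss (Theorems~\ref{thm:const} and~\ref{thm:exp}).

\subsection{Related Work}

The closest works are \citet{GZ} and \citet{UL}. Both use the first-order optimality condition to show that a minimizer of the surrogate risk ranks correctly, and both show that hinge loss produces harmful ties. Our Lemma~\ref{lem:key} is a quantitative form of their first-order argument, and our lower bound is inspired by their examples with ties. Consistency has also been studied outside the present class, for least square loss \citep{GJZZ} and for symmetric losses \citep{CLS}.

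\citet{CLV} treated ranking as classification of pairs, so that the bounds of \citet{BJM} apply. The surrogate regret is then measured against all functions of two instances, and it need not vanish at the best score function. The two regrets coincide when the best function of two instances is a difference of scores. \citet{GZ} used this property for exponential loss and logistic loss, and \citet{MW} studied it systematically under the name of decomposability. For these two losses it gives the bound $\sqrt{2\delta}$ \citep[see][Section~3.1]{Ag}. For other losses, an analysis of conditional risks leaves an additive term, the minimizability gap of \citet{MMZ23}, unless the distribution is restricted, as in the realizable setting of \citet{GZ}. Our bounds have no such term.

\citet{KDH} and \citet{Ag} bounded the AUC regret by the regret of univariate losses, the latter through the plug-in inequality of \citet{CR}. Lemma~\ref{lem:key} is similar in spirit to that inequality, with weights that come from the pairwise loss and remove the dependence on the prior.

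For classification and probability estimation, the square-root rate is known to be unimprovable for broad families of losses \citep{FW,BT}. \citet{MMZ24} showed that it is the exact rate for calibrated convex $C^2$ margin losses with $\phi''(0)>0$, and \citet{MZJ} studied the cost of smoothing hinge loss. These results concern univariate losses, and Corollary~\ref{cor:rates} shows that pairwise losses behave differently.

\subsection{Organization}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:main} establishes uniform consistency and the optimal rates, and Section~\ref{sec:const} gives the optimal constants. The longer proofs are collected in Section~\ref{sec:pf}, and Section~\ref{sec:con} closes with open problems.

\section{Preliminaries}\label{sec:pre}

Consider a distribution on $\X\times\{+1,-1\}$ under which both labels have positive probability. Let $P$ and $Q$ be the distributions of positive and negative instances, and let $X\sim P$ and $X'\sim Q$ be independent. For a measurable $f\colon\X\to\R$, the ranking risk and the $\phi$-risk are
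\begin{align*}
R(f)&=\Pr[f(X)<f(X')]+\tfrac12\Pr[f(X)=f(X')]=1-\mathrm{AUC}(f),\\
R_\phi(f)&=E[\phi(f(X)-f(X'))].
\end{align*}
Their infima over all measurable functions are $R^*$ and $R_\phi^*$, and the regrets are
\[
r(f)=R(f)-R^*,\qquad \Delta(f)=R_\phi(f)-R_\phi^*.
\]
We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$, and $I[\cdot]$ is the indicator. The symbol $\asymp$ denotes equality up to constant factors for small arguments; the constants may depend on $\phi$ unless stated otherwise.

Let $\rho$ and $\brho$ be the densities of $P$ and $Q$ with respect to a measure $\mu$, and put $k(x,x')=(\rho(x)\brho(x')-\rho(x')\brho(x))_+$. We have the standard identity \citep{CLV}
\begin{equation}\label{eq:regret}
r(f)=\iint k(x,x')\big(I[f(x)<f(x')]+\tfrac12I[f(x)=f(x')]\big)\,d\mu(x)\,d\mu(x').
\end{equation}
Indeed, $\rho(x)\brho(x')-k(x,x')$ is symmetric, so its contribution to $R(f)$ does not depend on $f$, and the right side vanishes for $f=dP/d(P+Q)$. Unless stated otherwise we take $\mu=P+Q$, so that $\brho=1-\rho$ and $k(x,x')=(\rho(x)-\rho(x'))_+$.

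Let $\Phi$ be the class of convex, differentiable, non-increasing functions $\phi\colon\R\to\R$ with $\phi'(0)<0$ and $\inf\phi=0$. The last condition is only a normalization when $\phi$ is bounded below. A non-increasing loss that is unbounded below is never consistent: with $Q$ concentrated on $x_1$ and $P$ uniform on $\{x_2,x_3\}$, the scores $(0,0,n)$ drive $R_\phi$ to $R_\phi^*=-\infty$ while $r=1/4$.

For $\phi\in\Phi$ we write
\[
w=-\phi',\qquad w_0=w(0)>0.
\]
The function $w$ is continuous, non-negative and non-increasing. It satisfies $tw(t)\le\phi(0)$ for $t\ge0$, so $w(t)\to0$ as $t\to\infty$.

\begin{definition}
The worst-case regret of $\phi$ is
\[
\Gamma(\delta)=\sup\{r(f)\colon\Delta(f)\le\delta\},
\]
where the supremum is over all instance spaces, distributions and score functions. For $M\ge1$, let $\Gamma_M(\delta)$ be the same supremum restricted to distributions with $M^{-1}Q\le P\le MQ$. We call $\phi$ uniformly consistent with AUC if $\Gamma(\delta)\to0$ as $\delta\to0$.
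\end{definition}

Thus $r(f)\le\Gamma(\Delta(f))$ is the best non-decreasing distribution-free regret bound, and uniform consistency implies consistency.

\section{Uniform AUC Consistency}\label{sec:main}

We measure the smoothness of $\phi$ by a weighted modulus of continuity of $w$, and by the ordinary modulus on an interval $A$:
\[
\omega(u)=\sup_{t\in\R}\frac{w(t)-w(t+u)}{1+t_-w(t)/\phi(0)},\qquad
\omega_A(u)=\sup_{t\in A}\big(w(t)-w(t+u)\big).
\]
A modulus $m$ is converted into a rate by
\[
m^\sharp(\delta)=\inf_{0<u\le1}\{\delta/u+m(u)\}.
\]
For example, $m(u)\asymp u^\alpha$ gives $m^\sharp(\delta)\asymp\delta^{\alpha/(1+\alpha)}$.

\subsection{Sufficient Condition for Uniform Consistency}

Our main result is the following, and its proof is given in Section~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Let $\phi\in\Phi$. Then $\omega$ is finite and $\omega(u)\to0$ as $u\to0$. For every distribution, every score function $f$ and every $u>0$,
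\[
R(f)-R^*\le\frac{1}{|\phi'(0)|}\left(\frac{4\,(R_\phi(f)-R_\phi^*)}{u}+5\,\omega(u)\right).
\]
Hence $\Gamma(\delta)\le5\,\omega^\sharp(\delta)/w_0$, and $\phi$ is uniformly consistent with AUC.
\end{theorem}

The proof shows that the AUC regret is bounded by the $L^1$ norm of the gradient of the surrogate risk. A function with large AUC regret can therefore be improved by a definite amount in one descent step.

The argument does not require a minimizer of $R_\phi$ to exist. Nor does it use a positive gap between $R_\phi^*$ and the risks of all imperfect rankers, as the argument of \citet{GZ} does. Such a gap need not exist on a continuous instance space, where an optimal function can be altered on a set of small measure.

\subsection{Smoothness Determines the Optimal Rate}

Conversely, a rapid change of $\phi'$ at any point forces a large regret. The next theorem is proved in Section~\ref{pf:lower}.

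\begin{theorem}\label{thm:lower}
Let $\phi\in\Phi$ and $T>0$. Put $\lambda(t)=1$ for $t\ge-T$ and $\lambda(t)=w(-t)/w(t)$ for $t<-T$. There are $c>0$ and $M\ge1$ such that, for all $t\in\R$, $0<u\le1$ and $\delta>0$,
\[
\Gamma(\delta)\ge c\min\big\{\delta/u,\ \lambda(t)\,(w(t)-w(t+u))\big\},
\]
and the same bound holds for $\Gamma_M(\delta)$ when $|t|\le T$. Given $\ell>0$ with $w(\ell)>0$, the constants can be chosen to depend only on $T$, $\ell$, $w(\ell)$ and $w(-T-1)$.
\end{theorem}

Up to constants, Theorems~\ref{thm:main} and~\ref{thm:lower} differ only in the weight given to the far left tail. They yield the exact order of $\Gamma$ as follows; see Section~\ref{pf:rate}.

\begin{theorem}\label{thm:rate}
Every $\phi\in\Phi$ satisfies $\Gamma(\delta)\ge c\sqrt\delta$ for some $c>0$ and all $0<\delta\le1$. Suppose further that $\phi$ is twice differentiable near $-\infty$ and
\begin{equation}\label{eq:tail}
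\phi''(t)=O(|t\phi'(t)|)\quad\text{as }t\to-\infty.
\end{equation}
Then $\Gamma(\delta)\asymp\omega^\sharp(\delta)\asymp\omega_{[-T,\infty)}^\sharp(\delta)$ for every sufficiently large $T$.
\end{theorem}

Condition~\eqref{eq:tail} allows polynomial and exponential tails, and even the tail $e^{t^2}$. We now apply the theorem to the losses considered by \citet{GZ}. Among them, distance-weighted loss with parameter $\epsilon>0$ equals $1/t$ for $t\ge\epsilon$ and $(2-t/\epsilon)/\epsilon$ otherwise.

\begin{corollary}\label{cor:rates}
For exponential loss $e^{-t}$, logistic loss $\ln(1+e^{-t})$ and distance-weighted loss, $\Gamma(\delta)\asymp\sqrt\delta$. For $q$-norm hinge loss $(1-t)_+^q$,
\[
\Gamma(\delta)\asymp\delta^{(q-1)/q}\ \text{ if }1<q<2,\qquad\Gamma(\delta)\asymp\sqrt\delta\ \text{ if }q\ge2.
\]
\end{corollary}
\begin{proof}
All these losses satisfy \eqref{eq:tail}. We have $\omega_{[-T,\infty)}(u)=qu^{q-1}$ for $q$-norm hinge loss with $q<2$ and $u\le1$, and $\omega_{[-T,\infty)}(u)\asymp u$ in the other cases.
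\end{proof}

In classification, $q$-norm hinge loss has exponent $1/2$ for every $q>1$. This follows from the formula for the $\psi$-transform of \citet{BJM} and the expansion \eqref{eq:H} below. For AUC, the singularity at $t=1$ lowers the exponent.

\citet{GZ} also suggested approximating hinge loss by the general hinge loss. This is the member of $\Phi$ for which $w$ equals $1$ up to $1-\epsilon$, equals $0$ from $1+\epsilon$ on, and is linear in between. We can quantify the cost of a close approximation.

\begin{corollary}
For general hinge loss, $\Gamma(\delta)\asymp\min\{1,\sqrt{\delta/\epsilon}\}$, with absolute constants, for all $0<\epsilon\le1/2$ and $0<\delta\le1$.
\end{corollary}
\begin{proof}
Here $\omega(u)=w(1-\epsilon)-w(1-\epsilon+u)=\min\{1,u/(2\epsilon)\}$. Take $u=\sqrt{\epsilon\delta}$ in Theorems~\ref{thm:main} and~\ref{thm:lower}, with $t=1-\epsilon$, $T=1$ and $\ell=1/2$, and recall that $\Gamma\le1$.
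\end{proof}

No single rate is valid for the whole class, even for infinitely differentiable losses.

\begin{corollary}
If $\psi>0$ and $\psi(\delta)\to0$ as $\delta\to0$, then some infinitely differentiable $\phi\in\Phi$ has $\limsup_{\delta\to0}\Gamma(\delta)/\psi(\delta)=\infty$.
\end{corollary}
\begin{proof}
For $j\ge1$, choose $0<u_j\le1/2$ with $\psi(2^{-j}u_j)\le4^{-j}$. Let $w$ equal $1$ on $(-\infty,1]$, decrease smoothly by $2^{-j}$ across $[j,j+u_j]$, and be constant between these intervals. Then $\phi(t)=\int_t^\infty w$ belongs to $\Phi$, and Theorem~\ref{thm:lower} gives $\Gamma(2^{-j}u_j)\ge c2^{-j}$.
\end{proof}

\subsection{Optimal Rates for Bounded Likelihood Ratios}

When the likelihood ratio is bounded, the tails of $\phi$ play no role, and we obtain a characterization for the whole class. The proof is in Section~\ref{pf:bounded}.

\begin{theorem}\label{thm:bounded}
Let $\phi\in\Phi$.
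\begin{enumerate}
\item[(i)] For every $M$ there is $T$ such that $\Gamma_M(\delta)\le2\,\omega^\sharp_{[-T,T]}(\delta)/w_0$ for all $\delta>0$.
\item[(ii)] For every $T$ there are $M$ and $c>0$ such that $\Gamma_M(\delta)\ge c\,\omega^\sharp_{[-T,T]}(\delta)$ for $0<\delta\le\omega_{[-T,T]}(1)$.
\item[(iii)] Let $0<\alpha\le1$. Then $\Gamma_M(\delta)=O(\delta^{\alpha/(1+\alpha)})$ for every $M$ if and only if $\phi'$ is $\alpha$-H\"older on every bounded interval.
\end{enumerate}
\end{theorem}

Without a bound on the likelihood ratio, some tail condition is needed in Theorem~\ref{thm:rate}. Take a smooth $\phi\in\Phi$ with $w(t)=e^{t^4}$ for $t\le-2$ and $w(t)=t^{-2}$ for $t\ge2$. Then $\omega^\sharp_{[-T,\infty)}(\delta)\asymp\sqrt\delta$ for every $T$. At $t=-u^{-1/3}$, however, we have $\lambda(t)(w(t)-w(t+u))\asymp u^{2/3}$, so Theorem~\ref{thm:lower} gives $\Gamma(\delta)\ge c\,\delta^{2/5}$ for small $\delta$.

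\section{Regret Bounds with Optimal Constants}\label{sec:const}

\subsection{Regret Bounds for Smooth Losses}

For losses with Lipschitz derivative, a finer choice of the descent direction identifies the constant in front of $\sqrt\delta$. The proof is given in Section~\ref{pf:const}.

\begin{theorem}\label{thm:const}
Let $\phi\in\Phi$.
\begin{enumerate}
\item[(i)] If $\phi'$ is $L$-Lipschitz, then $\Gamma(\delta)\le\sqrt{8L\delta}/w_0$ for all $\delta>0$, and
\[
\Gamma(\delta)\le\frac{1}{w_0}\sqrt{\frac{4L\delta}{3}}+O(\delta^{2/3})\quad\text{as }\delta\to0.
\]
\item[(ii)] If $\phi''(0)$ exists and is positive, then
\[
\Gamma(\delta)\ge\frac{1-o(1)}{w_0}\sqrt{\frac{4\phi''(0)\delta}{3}}\quad\text{as }\delta\to0.
\]
\end{enumerate}
\end{theorem}

The two constants agree whenever the curvature of $\phi$ is largest at zero. Logistic loss has $L=\phi''(0)=1/4$ and $w_0=1/2$, and least-square hinge loss $(1-t)_+^2$ has $L=\phi''(0)=w_0=2$.

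\begin{corollary}
For logistic loss, $\Gamma(\delta)=(1+o(1))\sqrt{4\delta/3}$. For least-square hinge loss, $\Gamma(\delta)=(1+o(1))\sqrt{2\delta/3}$, and $\Gamma(\delta)\le2\sqrt\delta$ for all $\delta$.
\end{corollary}

\subsection{Regret Bounds for Exponential Loss}

The derivative of exponential loss is not Lipschitz, but its product structure gives the optimal constant without a remainder; see Section~\ref{pf:exp}.

\begin{theorem}\label{thm:exp}
For $\phi(t)=e^{-t}$, every distribution and every $f$,
\[
R(f)-R^*\le\sqrt{\tfrac43\min\{1,R_\phi(f)\}\,(R_\phi(f)-R_\phi^*)},
\]
and the constant $4/3$ cannot be reduced.
\end{theorem}

The arXiv version of \citet{GZ} states $r(f)\le\sqrt{\Delta(f)}$ for this loss. With the risks normalized as here, their argument carries an additional factor $(2p(1-p))^{-1/2}$, where $p$ is the class prior. Theorem~\ref{thm:const}(ii) shows that the constant $1$ is not attainable in this normalization.

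\section{Proofs}\label{sec:pf}

It suffices to prove the upper bounds for bounded $f$. Indeed, suppose that $R_\phi(f)<\infty$, and let $f_N$ be $f$ clipped to $[-N,N]$. Clipping moves each score difference towards zero, so
\[
0\le\phi(f_N(x)-f_N(x'))\le\max\{\phi(0),\phi(f(x)-f(x'))\}.
\]
Dominated convergence gives $R_\phi(f_N)\to R_\phi(f)$ and $R(f_N)\to R(f)$. For fixed values of their parameters, all our upper bounds are continuous in these two quantities. We therefore assume from now on that $f$ is bounded.

For $\zeta\ge0$, define
\[
J_\zeta(f)=\iint k(x,x')\,I[f(x')-f(x)\ge\zeta]\,d\mu(x)\,d\mu(x').
\]
By \eqref{eq:regret} and $k(x,x')\le\rho(x)\brho(x')$, we have $r(f)\le J_0(f)\le1$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $v\colon\R\to[0,\infty)$ be non-increasing, and define
\begin{gather}
a(s)=E[v(s-f(X'))],\qquad b(s)=E[v(f(X)-s)],\label{eq:ab}\\
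\gamma(x,s)=\rho(x)a(s)-\brho(x)b(s),\qquad\gamma(x)=\gamma(x,f(x)).\nonumber
\end{gather}
The function $a$ is non-increasing and $b$ is non-decreasing, so $\gamma(x,s)$ is non-increasing in $s$. Moreover,
\begin{equation}\label{eq:dom}
a(s)\ge v(0)\,Q(f\ge s),\qquad b(s)\ge v(0)\,P(f\le s).
\end{equation}
For bounded $h$, Fubini's theorem gives
\begin{equation}\label{eq:grad}
E\big[v(f(X)-f(X'))\,(h(X)-h(X'))\big]=\int\gamma(x)h(x)\,d\mu(x).
\end{equation}
For $v=w$, this says that $-\gamma$ is the gradient of $R_\phi$ at $f$. The following lemma links this gradient to the AUC regret.

\begin{lemma}\label{lem:key}
For every $\zeta\ge0$,
\begin{equation}\label{eq:key}
v(0)J_{2\zeta}(f)\le\int\big[\gamma(x,f(x)+\zeta)_++\gamma(x,f(x)-\zeta)_-\big]\,d\mu(x).
\end{equation}
In particular, the function $h(x)=I[\gamma(x)>0]$ satisfies
\begin{equation}\label{eq:direction}
E\big[v(f(X)-f(X'))\,(h(X)-h(X'))\big]\ge\tfrac12v(0)J_0(f).
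\end{equation}
\end{lemma}

\begin{proof}
Write $s=f(x)+\zeta$ and $s'=f(x')-\zeta$, and put
\[
\alpha(x)=\frac{\gamma(x,s)_+}{a(s)},\qquad\beta(x')=\frac{\gamma(x',s')_-}{b(s')},
\]
with $\alpha(x)=\rho(x)$ if $a(s)=0$, and $\beta(x')=\brho(x')$ if $b(s')=0$. In all cases $0\le\alpha\le\rho$ and $0\le\beta\le\brho$, and also $\alpha(x)a(s)=\gamma(x,s)_+$ and $\beta(x')b(s')=\gamma(x',s')_-$.

Consider a pair counted by $J_{2\zeta}$, that is, a pair with $s\le s'$. We claim that
\[
(\rho(x)-\alpha(x))(\brho(x')-\beta(x'))\le\brho(x)\rho(x').
\]
The left side vanishes if $a(s)=0$ or $b(s')=0$. Otherwise, its factors are at most $\brho(x)b(s)/a(s)$ and $\rho(x')a(s')/b(s')$, and the claim follows from $b(s)\le b(s')$ and $a(s')\le a(s)$. Expanding the product, we obtain
\[
k(x,x')\le\alpha(x)\brho(x')+\rho(x)\beta(x').
\]
Such a pair has $f(x')\ge s$ and $f(x)\le s'$. Therefore
\[
J_{2\zeta}(f)\le\int\alpha(x)\,Q(f\ge s)\,d\mu(x)+\int\beta(x')\,P(f\le s')\,d\mu(x').
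\]
Multiplying by $v(0)$ and using \eqref{eq:dom} proves \eqref{eq:key}.

Eqn.~\eqref{eq:grad} with $h=1$ gives $\int\gamma\,d\mu=0$, so $\int\gamma_+\,d\mu=\frac12\int|\gamma|\,d\mu$. Now \eqref{eq:direction} follows from \eqref{eq:grad} and from \eqref{eq:key} with $\zeta=0$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
For $t\le-T$, the ratio defining $\omega(u)$ is at most $\phi(0)/T$. On $[-T,\infty)$, the function $w$ is bounded and uniformly continuous, since it is continuous and has a finite limit at infinity. As $T$ is arbitrary, $\omega$ is finite and $\omega(u)\to0$.

We combine a step along the direction of Lemma~\ref{lem:key} with a slight shrinkage of the scores, which compensates for the growth of $w$ on the left tail. Fix $u>0$, and set
\[
\theta=\frac{u\,\omega(u)}{2\phi(0)},\qquad v(t)=w\Big(\frac{t+u/2}{1+\theta}\Big).
\]
We claim that, for $t\in\R$ and $d\in\{0,u/2,-u/2\}$,
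\begin{equation}\label{eq:step}
\phi\Big(\frac{t+d}{1+\theta}\Big)-\phi(t)\le-d\,v(t)+u\,\omega(u).
\end{equation}
Let $y=(t+d)/(1+\theta)$. Convexity gives
\[
\phi(y)-\phi(t)\le w(y)(t-y)=\theta yw(y)-d\,w(y).
\]
If $d=0$ or $d=u/2$, then $d\,w(y)=d\,v(t)$. If $d=-u/2$, then $v(t)\ge w(y+u)$, and hence $w(y)-v(t)\le\omega(u)(1+y_-w(y)/\phi(0))$. In all three cases,
\[
-d\,w(y)\le-d\,v(t)+\tfrac12u\,\omega(u)+\theta y_-w(y).
\]
Since $\theta(y+y_-)w(y)=\theta y_+w(y)\le\theta\phi(0)=\frac12u\,\omega(u)$, we obtain \eqref{eq:step}.

Take $h$ from Lemma~\ref{lem:key} for this $v$, and let $g=(f+uh/2)/(1+\theta)$. Eqns.~\eqref{eq:step} and \eqref{eq:direction} give
\[
-\Delta(f)\le R_\phi(g)-R_\phi(f)\le-\tfrac14u\,v(0)J_0(f)+u\,\omega(u).
\]
Thus $v(0)J_0(f)\le4\Delta(f)/u+4\omega(u)$. Since $v(0)\ge w(u)\ge w_0-\omega(u)$ and $r(f)\le J_0(f)\le1$, the stated bound follows. Choosing $u=\sqrt\delta$ shows that $\Gamma(\delta)\to0$.\qed

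\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

We prescribe the scores first, construct a distribution for which they are optimal, and then merge two nearby scores. Let $0\le z\le u$, and take distinct instances $x_1,x_2,x_3$ with scores
\[
s_1=0,\qquad s_2=z,\qquad s_3=\begin{cases}t+u&\text{if }t\ge0,\\-t&\text{if }t<0.\end{cases}
\]
If $|t|\le T$, add $K=\lfloor(T+1)/\ell\rfloor$ further instances with scores $\ell,2\ell,\ldots,K\ell$. Let $n\le K+3$ be the number of instances, and define $f^*(x_i)=s_i$. All scores are non-negative, and some may coincide.

\emph{The distribution.} Let $P$ be uniform. Let $Q=(Q_1,\ldots,Q_n)$ be a stationary distribution of the continuous-time Markov chain that jumps from $i$ to $j$ at rate $w(s_j-s_i)$. Every other state jumps to state $1$ at rate at least $w_0$, so $Q$ is unique. By uniqueness and compactness of the simplex, $Q$ is continuous in $z$. The stationarity equations are
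\begin{equation}\label{eq:balance}
\sum_jQ_jw(s_i-s_j)=Q_i\sum_jw(s_j-s_i),\quad\text{that is,}\quad a(s_i)=nQ_ib(s_i),
\end{equation}
where $a$ and $b$ are given by \eqref{eq:ab} for $f^*$ and $v=w$. These equations say that the gradient of $R_\phi$ vanishes at $f^*$. By convexity, $R_\phi(f^*)=R_\phi^*$.

Since $b(s_i)\ge w_0/n>0$, we have $Q_i=a(s_i)/(nb(s_i))$, which is a non-increasing function of $s_i$. Hence $Q_1\ge1/n$, and $G(z)=Q_1-Q_2$ is continuous and non-negative with $G(0)=0$. Also $b(0)\le w_0$, because all scores are non-negative.

\emph{The two regrets.} Let $f(x_2)=0$, and let $f=f^*$ elsewhere. The tie between $x_1$ and $x_2$ gives $r(f)\ge G(z)/(2n)$ by \eqref{eq:regret}. By convexity, $\Delta(f)$ is at most $-z$ times the partial derivative of $R_\phi$ at $f$ in the coordinate $x_2$. Hence
\begin{align*}
\Delta(f)&\le\frac zn\sum_{j\ne2}\big(Q_jw(-s_j)-Q_2w(s_j)\big)\\
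&\le z\big(a(0)/n-Q_2b(0)\big)=z\,b(0)G(z)\le u\,w_0G(z).
\end{align*}
The second inequality adds the term $j=2$, which is non-negative because $w(-z)\ge w(z)$, and the equality uses \eqref{eq:balance} for $i=1$. By continuity, we may choose $z$ with $G(z)=\min\{G(u),\delta/(uw_0)\}$. Then
\begin{equation}\label{eq:G}
\Delta(f)\le\delta\quad\text{and}\quad r(f)\ge\frac1{2n}\min\Big\{G(u),\frac{\delta}{uw_0}\Big\}.
\end{equation}

\emph{The likelihood ratio.} Suppose that $|t|\le T$, so that all scores lie in $[0,T+1]$. Whenever $s_i-s_j\le\ell$, Eqn.~\eqref{eq:balance} gives $Q_i\ge Q_jw(\ell)/(nw(-T-1))$. Every instance is reached from $x_1$ in at most $K+1$ such steps. Thus, for every $i$ and $z$,
\[
Q_i\ge Q_*:=\frac1n\Big(\frac{w(\ell)}{nw(-T-1)}\Big)^{K+1},
\]
and $M^{-1}Q\le P\le MQ$ holds with $M=1/Q_*$.

\emph{The size of $G(u)$.} Now let $z=u$, and write $\xi=w(t)-w(t+u)$. If $t\ge0$, the contribution of $x_3$ alone gives $b(u)-b(0)\ge\xi/n$. Since $a(u)\le a(0)$ and $b(u)\le w(-1)$, we get
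\[
G(u)\ge Q_1\Big(1-\frac{b(0)}{b(u)}\Big)\ge\frac{\xi}{n^2w(-1)}.
\]
If $t<0$, the contribution of $x_3$ gives $a(0)-a(u)\ge Q_3\xi$. Since $b(u)\ge b(0)$, we get
\[
G(u)\ge\frac{a(0)-a(u)}{nb(0)}\ge\frac{Q_3\,\xi}{nw_0}.
\]
For $-T\le t<0$ we have $Q_3\ge Q_*$. For $t<-T$ we have $n=3$, and \eqref{eq:balance} for $i=3$ gives
\[
Q_3\big(w(t)+w(t+u)\big)=Q_1w(-t)+Q_2w(-t-u)\ge(1-Q_3)w(-t),
\]
so that $Q_3\ge w(-t)/(3w(t))=\lambda(t)/3$.

In every case, $G(u)$ is at least a constant times $\lambda(t)\xi$, and \eqref{eq:G} proves the bound. The constants have the stated dependence because $w_0\le w(-1)\le w(-T-1)$.\qed

\subsection{Proof of Theorem~\ref{thm:rate}}\label{pf:rate}

We first note that any function $m\ge0$ satisfies
\begin{equation}\label{eq:supinf}
\sup_{0<u\le1}\min\{\delta/u,m(u)\}\ge\tfrac12m^\sharp(\delta)\quad\text{for }0<\delta\le m(1).
\end{equation}
To see this, put $y=m^\sharp(\delta)/2$. If $y\le\delta$, take $u=1$. Otherwise take $u=\delta/y$, for which $2y\le y+m(u)$.

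Let $m=\omega_{[-T,\infty)}$. This function is non-decreasing and subadditive, and $m(1)>0$ because $w$ is not constant on $[0,\infty)$. Hence
\begin{equation}\label{eq:linear}
m(u)\ge m(1)/\lceil1/u\rceil\ge m(1)u/2\quad\text{for }0<u\le1.
\end{equation}
Taking the supremum over $t\ge-T$ in Theorem~\ref{thm:lower} gives $\Gamma(\delta)\ge c\min\{\delta/u,m(u)\}$. The choice $u=\sqrt\delta$ proves the first assertion, and \eqref{eq:supinf} gives $\Gamma(\delta)\ge c\,m^\sharp(\delta)/2$ for small $\delta$.

Under \eqref{eq:tail}, for all large $T$ we have $\phi''(s)\le C|s|w(s)$ whenever $s\le1-T$. For $t<-T$ and $u\le1$, the mean value theorem then gives $w(t)-w(t+u)\le Cu|t|w(t)$. Thus $\omega(u)\le\max\{m(u),C\phi(0)u\}$, which by \eqref{eq:linear} is at most $C'm(u)$ for some $C'\ge1$. Together with Theorem~\ref{thm:main}, this yields
\[
\tfrac c2\,m^\sharp(\delta)\le\Gamma(\delta)\le\tfrac5{w_0}\,\omega^\sharp(\delta)\le\tfrac{5C'}{w_0}\,m^\sharp(\delta)
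\]
for small $\delta$.\qed

\subsection{Proof of Theorem~\ref{thm:bounded}}\label{pf:bounded}

The main step is to compress the scores into an interval of fixed length at no cost in surrogate risk.

\begin{lemma}\label{lem:compress}
For $\phi\in\Phi$ and $M\ge1$, there is $B<\infty$ with the following property. If $M^{-1}Q\le P\le MQ$ and $f$ is bounded, then some non-decreasing $\tau\colon\R\to[0,B]$ satisfies $R_\phi(\tau\circ f)\le R_\phi(f)$.
\end{lemma}

\begin{proof}
Choose an integer $K\ge4M^2$ and $\ell>0$ with $w(\ell)\le w_0/(2M^2)$, and put $B=2\ell K$. Let $\nu$ be the law of $f(X')$, and let
\[
c_j=\inf\{s\colon\nu((-\infty,s])\ge j/K\}\quad\text{for }1\le j<K.
\]
Every interval that contains no $c_j$ has $\nu$-mass at most $1/K$. Put $U=\bigcup_j[c_j-\ell,c_j+\ell]$, and let $\tau(s)$ be the Lebesgue measure of $U\cap(-\infty,s]$.

For scores $s<s'$, write $d=s'-s$ and $d'=\tau(s')-\tau(s)$. Then $d-d'$ is the Lebesgue measure of $(s,s')\setminus U$, and
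\[
\phi(d')-\phi(d)\le w(d')(d-d'),\qquad\phi(-d')-\phi(-d)\le-w_0(d-d').
\]
The law of $f(X)$ lies between $\nu/M$ and $M\nu$. By Fubini's theorem,
\[
R_\phi(\tau\circ f)-R_\phi(f)\le\int_{\R\setminus U}\iint_{s<y<s'}\Big(Mw(d')-\frac{w_0}M\Big)\,d\nu(s)\,d\nu(s')\,dy.
\]

Fix $y\notin U$ that is not an atom of $\nu$. Let $\nu_1$ and $\nu_2=1-\nu_1$ be the masses below and above $y$. If $s<y<s'$ and $[s,s']$ contains some $c_j$, then $d'\ge\ell$, because $|y-c_j|>\ell$. All remaining pairs have both scores in the component of $\R\setminus\{c_1,\ldots,c_{K-1}\}$ that contains $y$, so their mass is at most $\min\{\nu_1,\nu_2\}/K\le2\nu_1\nu_2/K$. The inner integral is therefore at most
\[
\nu_1\nu_2\big(Mw(\ell)+2Mw_0/K-w_0/M\big)\le0.
\]
As $\nu$ has only countably many atoms, the lemma follows.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:bounded}.}
For (i), let $g=\tau\circ f$ and $T=B+1$. Then $\Delta(g)\le\Delta(f)$, and $J_0(g)\ge J_0(f)$ because $\tau$ is non-decreasing. For $|t|\le B$ and $|d|\le u\le1$, we have
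\[
\phi(t+d)-\phi(t)\le-d\,w(t)+u\,\omega_{[-T,T]}(u).
\]
Take $h$ from Lemma~\ref{lem:key} for $g$ and $v=w$. Comparing $g+uh$ with $g$ gives
\[
-\Delta(g)\le-\tfrac12u\,w_0J_0(g)+u\,\omega_{[-T,T]}(u).
\]
Hence $w_0r(f)\le2\Delta(f)/u+2\omega_{[-T,T]}(u)$, which proves (i).

For (ii), write $m=\omega_{[-T,T]}$. Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:lowerM}
\Gamma_M(\delta)\ge c\min\{\delta/u,m(u)\},
\end{equation}
and we apply \eqref{eq:supinf}.

For (iii), the H\"older condition is sufficient by (i). Conversely, suppose that the rate holds for every $M$. Fix $T$, and take $\delta=u\,m(u)$ in \eqref{eq:lowerM} whenever $m(u)>0$. This gives $m(u)\le C(u\,m(u))^{\alpha/(1+\alpha)}$, and hence $m(u)\le C^{1+\alpha}u^\alpha$ for $0<u\le1$.\qed

\subsection{Proof of Theorem~\ref{thm:const}}\label{pf:const}

Throughout this proof, $a$, $b$ and $\gamma$ are defined with $v=w$. We first show that pairs which are inverted by a definite margin contribute only linearly in $\Delta(f)$.

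\begin{lemma}\label{lem:gap}
For $\phi\in\Phi$ and $\zeta>0$, we have $J_{2\zeta}(f)\le2\Delta(f)/(w_0\zeta)$.
\end{lemma}

\begin{proof}
Let $h(x)=\zeta$ if $\gamma(x,f(x)+\zeta)>0$, let $h(x)=-\zeta$ if $\gamma(x,f(x)-\zeta)<0$, and let $h(x)=0$ otherwise. The first two cases are disjoint by monotonicity. Writing $Z=f(X)-f(X')$ and using convexity twice, we get
\begin{align*}
R_\phi(f+h/2)-R_\phi(f)&\le\tfrac12E\big[\phi(Z+h(X))+\phi(Z-h(X'))-2\phi(Z)\big]\\
&\le\tfrac12E\big[-h(X)w(Z+h(X))+h(X')w(Z-h(X'))\big]\\
&=-\tfrac12\int h(x)\,\gamma(x,f(x)+h(x))\,d\mu(x).
\end{align*}
By \eqref{eq:key}, the last expression is at most $-\zeta w_0J_{2\zeta}(f)/2$, while the left side is at least $-\Delta(f)$.
\end{proof}

We also use a classical inequality for Gini's mean difference \citep[see, e.g.,][]{Gl}. If $Y$ and $Y'$ are bounded and i.i.d.\ with quantile function $F^{-1}$, then the Cauchy--Schwarz inequality gives
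\begin{equation}\label{eq:gini}
E(Y-Y')_+=\int_0^1(2s-1)F^{-1}(s)\,ds\le\sqrt{E[Y^2]/3}.
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:const}(i).}
For bounded $h$ and $u\ge0$, the Lipschitz condition and \eqref{eq:grad} give
\begin{equation}\label{eq:descent}
-\Delta(f)\le-u\int\gamma h\,d\mu+\tfrac12Lu^2E(h(X)-h(X'))^2.
\end{equation}
With $h$ from Lemma~\ref{lem:key} and $u=w_0J_0(f)/(2L)$, we get $\Delta(f)\ge w_0^2J_0(f)^2/(8L)$. This is the first bound.

For the second bound, let $0<2\zeta<\kappa$ with $w(\kappa)>0$. Cut $\R$ into intervals of length $\kappa$, and let $\X_j$ be their preimages under $f$. We discard null sets and put $m_j=\mu(\X_j)>0$, so that $\sum_jm_j=2$. Define
\[
A_j=\{(x,x')\in\X_j^2\colon f(x)\le f(x'),\ \rho(x)>\rho(x')\}.
\]
Under a uniformly random shift of the intervals, two scores at distance less than $2\zeta$ are separated with probability at most $2\zeta/\kappa$. We can therefore fix a shift with
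\begin{equation}\label{eq:shift}
\sum_j\iint_{A_j}k\,d\mu\,d\mu\ge(1-2\zeta/\kappa)\big(J_0(f)-J_{2\zeta}(f)\big).
\end{equation}
For $x\in\X_j$, let
\[
h(x)=\frac1{m_j}\int_{\X_j}\big(I[(x,x')\in A_j]-I[(x',x)\in A_j]\big)\,d\mu(x').
\]
Then every bounded function $g$ satisfies
\begin{equation}\label{eq:dual}
\int_{\X_j}gh\,d\mu=\frac1{m_j}\iint_{A_j}(g(x)-g(x'))\,d\mu(x)\,d\mu(x').
\end{equation}
We apply this identity to four choices of $g$.

First, $g=1$ gives $\int h\,d\mu=0$, that is, $E[h(X')]=-E[h(X)]$.

Second, take $g=h$. Applying \eqref{eq:gini} under the probability measure $\mu/m_j$ on $\X_j$, we get
\[
\int_{\X_j}h^2\,d\mu\le\Big(\frac{m_j}3\int_{\X_j}h^2\,d\mu\Big)^{1/2}.
\]
Hence $\int_{\X_j}h^2\,d\mu\le m_j/3$, and $\int h^2\,d\mu\le2/3$.

Third, take $g=\gamma$. Put $\sigma(x)=a(f(x))+b(f(x))$, and note that $\sigma\ge w(\kappa)m_j$ on $\X_j$. For $(x,x')\in A_j$, monotonicity and $\brho=1-\rho$ give
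\[
\gamma(x)-\gamma(x')\ge\gamma(x,f(x))-\gamma(x',f(x))=\sigma(x)k(x,x').
\]
Therefore
\begin{equation}\label{eq:D}
D:=\int\gamma h\,d\mu\ge\sum_j\frac1{m_j}\iint_{A_j}\sigma(x)k(x,x')\,d\mu\,d\mu\ge w(\kappa)\sum_j\iint_{A_j}k\,d\mu\,d\mu.
\end{equation}

Fourth, $g=\rho$ gives $E[h(X)]=\sum_jm_j^{-1}\iint_{A_j}k\,d\mu\,d\mu\ge0$. For $\tau>0$, let $N=\{\sigma\le w_0\tau\}$. By \eqref{eq:dom}, each $x\in N$ has $Q(f\ge f(x))\le\tau$ and $P(f\le f(x))\le\tau$. These two families of level sets are nested and cover $N$, so $Q(N)\le\tau$ and $P(N)\le\tau$. Since $k\le1$, the pairs with $x\in N$ contribute at most $\mu(N)\le2\tau$ to $E[h(X)]$. By \eqref{eq:D}, the other pairs contribute at most $D/(w_0\tau)$. Optimizing over $\tau$ gives $(E[h(X)])^2\le8D/w_0$.

Combining these estimates, we have
\[
E(h(X)-h(X'))^2=\int h^2\,d\mu+2(E[h(X)])^2\le\frac23+\frac{16D}{w_0}.
\]
Optimizing \eqref{eq:descent} over $u$ now yields $D^2\le2L\Delta(f)(2/3+16D/w_0)$, and hence
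\[
D\le\sqrt{4L\Delta(f)/3}+32L\Delta(f)/w_0.
\]
By \eqref{eq:shift}, \eqref{eq:D} and Lemma~\ref{lem:gap},
\[
r(f)\le\frac{2\Delta(f)}{w_0\zeta}+\frac{\sqrt{4L\Delta(f)/3}+32L\Delta(f)/w_0}{(1-2\zeta/\kappa)\,w(\kappa)}.
\]
For $\Delta(f)\le\delta$ and small $\delta$, take $\zeta=\delta^{1/3}$ and $\kappa=\delta^{1/6}$, and use $w(\kappa)\ge w_0-L\kappa$. This gives the second bound.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:const}(ii).}
Write $\kappa=\phi''(0)$. For $|y|<1$, let
\[
H(y)=\inf_{d\in\R}\Big\{\frac{1+y}2\phi(d)+\frac{1-y}2\phi(-d)\Big\}.
\]
The expression in braces is convex in $d$, and equals $\phi(0)-w_0yd+\kappa d^2/2+o(d^2)$ uniformly in $y$. For small $y\ne0$, it exceeds $\phi(0)$ at $d=\pm4w_0|y|/\kappa$, so the infimum is attained between these two points. Also $H(0)=\phi(0)$. Thus
\begin{equation}\label{eq:H}
H(y)=\phi(0)-w_0^2y^2/(2\kappa)+o(y^2).
\end{equation}

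Let $\mu$ now be the uniform probability measure on $\X=[-1,1]$, and take $\rho(x)=1+\epsilon x$ and $\brho(x)=1-\epsilon x$. Symmetrizing the risk in $(x,x')$ and minimizing for each pair separately, we obtain
\[
R_\phi^*\ge\iint(1-\epsilon^2xx')\,H\Big(\frac{\epsilon(x-x')}{1-\epsilon^2xx'}\Big)\,d\mu\,d\mu=\phi(0)-\frac{w_0^2\epsilon^2}{3\kappa}+o(\epsilon^2),
\]
where we used $\iint xx'\,d\mu\,d\mu=0$ and $\iint(x-x')^2\,d\mu\,d\mu=2/3$.

The function $f(x)=-\epsilon^3x$ has $R_\phi(f)=\phi(0)+O(\epsilon^3)$, and it reverses the optimal order. By \eqref{eq:regret},
\[
r(f)=2\epsilon\iint(x-x')_+\,d\mu\,d\mu=\frac{2\epsilon}3,\qquad\Delta(f)\le(1+o(1))\frac{w_0^2\epsilon^2}{3\kappa}.
\]
For any fixed $0<\beta<1$, the choice $\epsilon=\beta\sqrt{3\kappa\delta}/w_0$ gives $\Delta(f)\le\delta$ for small $\delta$. Hence $\Gamma(\delta)\ge\beta\sqrt{4\kappa\delta/3}/w_0$ for small $\delta$, as required.\qed

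\subsection{Proof of Theorem~\ref{thm:exp}}\label{pf:exp}

Let $C_1=E[e^{-f(X)}]$ and $C_2=E[e^{f(X')}]$, so that $R_\phi(f)=C_1C_2$. Let $\mu$ be the average of the probability measures $e^{-f}dP/C_1$ and $e^fdQ/C_2$. There is a function $Y\colon\X\to[-1,1]$ such that the densities of $P$ and $Q$ with respect to $\mu$ are
\[
\rho=C_1e^f(1+Y),\qquad\brho=C_2e^{-f}(1-Y).
\]
If $f(x)\le f(x')$, then $e^{f(x)-f(x')}\le1\le e^{f(x')-f(x)}$, and therefore
\[
\rho(x)\brho(x')-\rho(x')\brho(x)\le2R_\phi(f)\,(Y(x)-Y(x')).
\]
By \eqref{eq:regret} and \eqref{eq:gini},
\[
r(f)^2\le\tfrac43R_\phi(f)^2\int Y^2\,d\mu.
\]

Next consider $g_n=f+\frac12\ln\frac{1+Y+1/n}{1-Y+1/n}$. Dominated convergence and Jensen's inequality give
\[
R_\phi^*\le\lim_{n\to\infty}R_\phi(g_n)=R_\phi(f)\Big(\int\sqrt{1-Y^2}\,d\mu\Big)^2\le R_\phi(f)\Big(1-\int Y^2\,d\mu\Big).
\]
Thus $\Delta(f)\ge R_\phi(f)\int Y^2\,d\mu$, and $r(f)^2\le\frac43R_\phi(f)\Delta(f)$.

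If $R_\phi(f)>1$, apply this inequality to $\epsilon f$ and let $\epsilon\downarrow0$. Since $r(\epsilon f)=r(f)$ and $R_\phi(\epsilon f)\to1$, we get $r(f)^2\le\frac43(1-R_\phi^*)\le\frac43\Delta(f)$. The constant is optimal by Theorem~\ref{thm:const}(ii), as $\phi''(0)=w_0=1$.\qed

\section{Conclusion and Open Problems}\label{sec:con}

We have shown that the sufficient condition of \citet{GZ} yields a regret bound that is uniform over all distributions. The optimal rate is set by the modulus of continuity of $\phi'$, so two consistent losses can differ greatly in the accuracy to which they must be optimized. For three standard losses we also obtained the exact leading constant.

Some questions remain. When the left tail violates \eqref{eq:tail} and the likelihood ratio is unrestricted, Theorems~\ref{thm:main} and~\ref{thm:lower} both hold but need not match. The leading constant is unknown for general smooth losses whose curvature is not largest at zero. Finally, Lemma~\ref{lem:key} uses $w\ge0$, and it would be interesting to find the optimal rates for convex losses that are not monotone.

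\begin{thebibliography}{99}

\bibitem[Agarwal(2014)]{Ag}
Agarwal, S., 2014. Surrogate regret bounds for bipartite ranking via strongly proper losses. Journal of Machine Learning Research 15, 1653--1674.

\bibitem[Bao and Takatsu(2024)]{BT}
Bao, H., Takatsu, A., 2024. Proper losses regret at least 1/2-order. arXiv:2407.10417.

\bibitem[Bartlett et~al.(2006)]{BJM}
Bartlett, P.L., Jordan, M.I., McAuliffe, J.D., 2006. Convexity, classification, and risk bounds. Journal of the American Statistical Association 101, 138--156.

\bibitem[Charoenphakdee et~al.(2019)]{CLS}
Charoenphakdee, N., Lee, J., Sugiyama, M., 2019. On symmetric losses for learning from corrupted labels. In: ICML.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{CLV}
Cl\'emen\c{c}on, S., Lugosi, G., Vayatis, N., 2008. Ranking and empirical minimization of U-statistics. Annals of Statistics 36, 844--874.

\bibitem[Cl\'emen\c{c}on and Robbiano(2011)]{CR}
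Cl\'emen\c{c}on, S., Robbiano, S., 2011. Minimax learning rates for bipartite ranking and plug-in rules. In: ICML.

\bibitem[Frongillo and Waggoner(2021)]{FW}
Frongillo, R., Waggoner, B., 2021. Surrogate regret bounds for polyhedral losses. In: NeurIPS.

\bibitem[Gao et~al.(2013)]{GJZZ}
Gao, W., Jin, R., Zhu, S., Zhou, Z.-H., 2013. One-pass AUC optimization. In: ICML.

\bibitem[Gao and Zhou(2015)]{GZ}
Gao, W., Zhou, Z.-H., 2015. On the consistency of AUC pairwise optimization. In: IJCAI. Preprint arXiv:1208.0645, 2012.

\bibitem[Glasser(1962)]{Gl}
Glasser, G.J., 1962. Variance formulas for the mean difference and coefficient of concentration. Journal of the American Statistical Association 57, 648--654.

\bibitem[Kot{\l}owski et~al.(2011)]{KDH}
Kot{\l}owski, W., Dembczy\'nski, K., H\"ullermeier, E., 2011. Bipartite ranking through minimization of univariate loss. In: ICML.

\bibitem[Mahdavi et~al.(2014)]{MZJ}
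Mahdavi, M., Zhang, L., Jin, R., 2014. Binary excess risk for smooth convex surrogates. arXiv preprint.

\bibitem[Mao et~al.(2023)]{MMZ23}
Mao, A., Mohri, M., Zhong, Y., 2023. $H$-consistency bounds for pairwise misranking loss surrogates. In: ICML.

\bibitem[Mao et~al.(2024)]{MMZ24}
Mao, A., Mohri, M., Zhong, Y., 2024. A universal growth rate for learning with smooth surrogate losses. arXiv:2405.05968.

\bibitem[Menon and Williamson(2016)]{MW}
Menon, A.K., Williamson, R.C., 2016. Bipartite ranking: a risk-theoretic perspective. Journal of Machine Learning Research 17, 1--102.

\bibitem[Uematsu and Lee(2017)]{UL}
Uematsu, K., Lee, Y., 2017. On theoretically optimal ranking functions in bipartite ranking. Journal of the American Statistical Association 112, 1311--1322.

\end{thebibliography}

\end{document}
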